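# Random Shooting that Survives Replanning: A Cubic Law for Planning with Multi-Step Q-functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-step Q-function scores entire action sequences, and random shooting turns it into a controller: draw $N$ sequences, execute the first action of the best one, and start again. Standard guarantees assume that the chosen sequence is either executed to its end or remembered. We determine the cost of discarding it, in deterministic environments with exact scores. The goal is to come within $\epsilon$ of the score reached by a fraction $p$ of random sequences. A planner that commits to its best sequence needs only $O(\log(1/\epsilon)/p)$ samples. We show that for $p\le\epsilon$, replanning from fresh samples requires $\tilde\Theta(1/(p\epsilon^3))$ samples per step. The lower bound holds however the samples are combined. The upper bound is attained by a new selection rule and is independent of the horizon, the discount factor, and the numbers of states and actions. The usual rules fall far short. Softmax selection needs $p^{-\Omega(1/\epsilon)}$ samples, and greedy selection can earn almost nothing with exponentially many samples on a task that random actions solve almost perfectly.

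## 1 Introduction

An agent that predicts the return of any action sequence can act on a new task by planning. RaMP, the algorithm of Chen, Zhu, Agrawal, Zhang and Gupta [1], obtains such predictions without a dynamics model. It learns the accumulation of random features along action sequences, and recombines these into a multi-step Q-function $Q^H(s,a_{1:H})$ for each new reward.

Chen et al. support planning with multi-step Q-functions by a policy improvement theorem for deterministic environments. The policy in that theorem maximizes over *all* sequences and executes *all* $H$ actions. The planner in their Algorithm 1 maximizes over $N$ random sequences, executes one action, and discards the samples. We therefore ask: *Does a planner that keeps discarding its plan do as well as the plans it finds?*

The difficulty appears in two steps. Suppose half of the first actions secure a prize of $7/8$. The others lead to a state where a fraction $1/N$ of the actions win $1$ and the rest win $0$. With constant probability the planner samples a winning sequence and gives up the safe prize. With constant probability it then fails to find a winning action again. Such an environment exists for every $N$.

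Since more samples do not remove the problem, the selection rule must change. This leads to a second question: *What is the best way to act on fresh samples, and how many does it need?*

The table gives our answers. The target is the top-$p$ quantile of the score of a random sequence, up to an error $\epsilon$.

| Planner | Samples | Reference |
|---|---|---|
| Commit to, or remember, the best sequence | $\lceil\log(1/\epsilon)/p\rceil$ suffice | folklore |
| Replan, greedy selection | no $N$ suffices; can be far worse than random | Proposition 3, Theorem 4 |
| Replan, softmax selection | at least $p^{-1/(48\epsilon)}$ | Proposition 3 |
| Replan, best possible rule ($p\le\epsilon$) | $\tilde\Theta(1/(p\epsilon^3))$ | Theorems 1 and 2 |

Our rule, *Priced-Threshold Shooting* (PTS), charges each target score for the number of draws needed to find it again. Its guarantee holds over arbitrarily many replanning steps, although every step incurs new sampling error.

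### 1.1 Related Work

It is classical that rollout with a sequentially inconsistent heuristic can lose its improvement property, and that remembering the best sequence restores it [2]. The same remedy appears in suboptimal model-predictive control [3] and nested Monte Carlo search [4]. These works remove the loss by adding memory. To our knowledge, the best guarantee achievable without it has not been studied.

Recent lower bounds for sampling-based control show that good sequences can be exponentially rare in the horizon [5, 6, 7]. In our notation, they show that $p$ may have to be small. We fix $p$ and measure the additional cost of replanning.

Closed-loop finite-sample guarantees are available for model predictive path integral control (MPPI). Lei, Nešić and Pu [8] prove practical recurrence under Lipschitz, cost domination and unique minimizer assumptions. Their sample bound involves the $\chi^2$-divergence between a Gibbs distribution and the proposal. Our upper bound concerns the return, needs no regularity, and is polynomial in $1/p$ and $1/\epsilon$.

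Our benchmark is closest to the coverage-based analysis of best-of-$N$ sampling by Huang et al. [9]. They select one complete response, and show that greedy selection suffers when the scores are inaccurate. Here the scores are exact, and the loss comes from repeating the selection. Appendix D credits the techniques we borrow.

## 2 Preliminaries

**Model.** Fix a discount factor $\gamma\in(0,1)$ and a planning horizon $H$. We consider finite MDPs with actions $\{1,\dots,A\}$, deterministic transitions $\mathcal T(s,a)$, and rewards $r(s,a)\ge0$. Rewards are normalized so that every trajectory, from every state, has discounted return at most $1$. This includes all rewards with values in $[0,1-\gamma]$.

**Multi-step Q-functions.** A *plan* is a sequence $a_{1:H}$. Its *score* at $s_1$ is
$$Q^H(s_1,a_{1:H})=\sum_{h=1}^H\gamma^{h-1}r(s_h,a_h).$$
We assume that scores are known exactly, which is the ideal outcome of learning in RaMP. Random plans are generated by the uniform policy $\pi_0$. Our upper bound holds unchanged for any stationary Markov $\pi_0$. Let $X_s$ be the score of a random plan at $s$, and let
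$$b_p(s)=\max\{x:\Pr(X_s\ge x)\ge p\}.$$

**Problem setup.** At each time $t$, an *$N$-sample replanner* draws $N$ new independent random plans. It then chooses any action, using fresh randomness, as a function of $t$, $A$, the current state, these plans and their scores. It is *$(p,\epsilon)$-competitive* if its expected discounted return satisfies
$$V(s)\ge b_p(s)-\epsilon$$
for every MDP and initial state $s$. The replanner may depend on $\gamma,H,p,\epsilon$.

For comparison, the best of $\lceil\log(1/\epsilon)/p\rceil$ plans scores at least $b_p(s)$ with probability at least $1-\epsilon$. Executing it to the end therefore meets the same target.

Logarithms are natural. The symbols $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $\log(1/(p\epsilon))$.

## 3 PTS: Replanning with Priced Thresholds

### 3.1 Key Idea: Charge for Finding a Plan Again

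Fix a threshold $x$. Let $m=\Pr(X_s>x)>0$, and let $m_a$ be the same probability given that the first action is $a$. If we execute the first action of a random plan conditioned to score above $x$, we play $a$ with probability $\pi_0(a)m_a/m$. The expected number of draws needed to find such a plan again is then
$$\sum_{a:\,m_a>0}\frac{\pi_0(a)m_a}{m}\cdot\frac1{m_a}\le\frac1m .$$
Hence, for any price $\beta>0$, the index $x-\beta/m$ does not decrease in expectation.

The planner must estimate these indices, and estimation errors could accumulate over time. PTS therefore chooses its threshold by a softmax of the indices. It also adds a term logarithmic in $m$, whose curvature absorbs the remaining sampling error at every step.

### 3.2 Pricing Thresholds

Let $p\in(0,1]$ and $\epsilon\in(0,1/10]$. For a sufficiently large absolute constant $C_0$, set
$$M=\Big\lceil\frac1{p\epsilon}\Big\rceil,\qquad \tau=\frac{\epsilon}{\log(e/p)},\qquad \theta=\frac{\tau}{20(4+\log M)},$$
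$$\Lambda=\lceil C_0\log(1/\theta)\rceil,\qquad k=\lceil\Lambda/\tau^2\rceil,\qquad \sigma=\frac4{k\tau}.$$
Thus $k\sigma=4/\tau$, $k\sigma^2\le16/\Lambda$ and $\sigma\le1/4$.

For a threshold $x<1$, let $g_x(y)=1$ if $y>x$, and $g_x(y)=1/M$ otherwise. For a random score $X$, write
$$z_X(x)=\mathbb E\,g_x(X)\in[1/M,1].$$
Define
$$\omega(z)=\frac1M\sum_{i=0}^{M-1}(1-z)^i=\frac{1-(1-z)^M}{Mz},\qquad F(z)=z^2\big(1-\sigma\omega(z)\big)^k .$$
Here $M\omega(z)$ is the expected waiting time, truncated at $M$, for an event of probability $z$.

We aim to draw the threshold with density proportional to $e^{x/\tau}F(z_{X_s}(x))$. The corresponding potential is
$$U(X)=\tau\log\left(\frac1\tau\int_{-\infty}^1e^{x/\tau}\,\frac{F(z_X(x))}{F(1)}\,dx\right).\tag{1}$$

### 3.3 Online Planning

A *batch* consists of $3kM$ independent scores. Two groups of $kM$ scores give empirical means $\hat z_1(x),\hat z_2(x)$ of $g_x$. Write the remaining scores as $X_{j,l}$, with $j\le k$ and $l\le M$, and set
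$$\hat\omega_j(x)=\frac1M\sum_{i=0}^{M-1}\prod_{l=1}^i\big(1-g_x(X_{j,l})\big),\qquad 
\hat F(x)=\hat z_1(x)\hat z_2(x)\prod_{j=1}^k\big(1-\sigma\hat\omega_j(x)\big).$$
By independence, $\hat F(x)$ is an unbiased estimate of $F(z_{X_s}(x))$.

Dividing by $\hat\Psi=\int_{-\infty}^1e^{x/\tau}\hat F(x)\,dx$ introduces a bias, which PTS nearly removes by rejection sampling among batches. It then draws a threshold $x$, and looks for a fresh plan accepted with probability $g_x$ of its score. Appendix A gives the pseudocode. The resulting policy is stationary and Markov, and selects plans using only their scores.

### 3.4 Theoretical Justifications

We state the two main results here and defer all proofs to Appendix B.

**Theorem 1 (Horizon-free upper bound).** *For every $\gamma$, $H$, MDP and state $s$, PTS satisfies $V(s)\ge b_p(s)-11\epsilon$. Run with accuracy $\epsilon/11$, it is $(p,\epsilon)$-competitive with*
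$$N=O\!\left(\frac{\log^2(e/p)\,\log^2\!\big(e\log(e/p)/\epsilon\big)}{p\,\epsilon^3}\right).$$

The cubic dependence cannot be improved, even by replanners that compare, average or otherwise combine the sampled actions.

**Theorem 2 (Lower bound).** *Let $p\le1/4$, $\epsilon\le10^{-4}$, $H\ge1/\epsilon$ and $\gamma\ge1-\epsilon$. Every $(p,\epsilon)$-competitive $N$-sample replanner has*
$$N\ge\frac{c}{p\,\epsilon^2(p+\epsilon)\log^2(1/\epsilon)} .$$
*In particular, if also $p\le\epsilon$, the optimal sample size is $\tilde\Theta(1/(p\epsilon^3))$.*

The exponent comes from a counting argument. For $p\le\epsilon$, the hard instance offers about $1/\epsilon$ successively worse safe prizes, followed by a large prize that random plans find with probability about $m$. At each offer, a competitive replanner must usually accept when $m=0$ and usually decline when $m\gg p\epsilon$.

With $N$ samples it can distinguish only about $\sqrt{Np\epsilon}$ values of $m$ in between, so it hesitates at one of them. However, it can afford to hesitate at the same value for only logarithmically many offers. This forces $\sqrt{Np\epsilon}\gtrsim1/\epsilon$, up to a logarithm.

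## 4 Worst-Case Evaluation of Standard Rules

We now address two further questions. **(1)** Can a standard rule match PTS after tuning? **(2)** Is greedy replanning at least as good as acting randomly?

The *greedy* rule of [1] executes the first action of a highest-scoring sample. The *softmax* rule with temperature $\lambda>0$ executes the first action of sample $i$ with probability proportional to $e^{X_i/\lambda}$, where $X_i$ is its score.

### 4.1 Tuning the Temperature

**Proposition 3.** *Let $p\le1/2$, $\epsilon\le1/100$, $H\ge2$ and $\gamma\ge1/2$. The greedy rule is not $(p,\epsilon)$-competitive for any $N$. If the softmax rule is $(p,\epsilon)$-competitive at some temperature, then $N\ge p^{-1/(48\epsilon)}$.*

### 4.2 Scaling to Longer Horizons

Over longer horizons, the greedy rule can lose almost the entire return.

**Theorem 4.** *Let $n\ge1$, $\epsilon\le1/4$, $H\ge190n+1$ and $\gamma^{190n}\ge1-\epsilon$. There is an MDP with two actions and $O(n^2)$ states in which, from the initial state:*

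1. *a random plan scores at least $1-2\epsilon$ with probability at least $1-e^{-n/48}$;*
2. *for every $2\le N\le\frac14(4/3)^n$, the greedy rule has value at most $\epsilon+2e^{-n/48}$.*

Thus the policy improvement guarantee of [1] does not carry over to random shooting with replanning, even when scores are exact and every reward lies within the planning horizon.

## 5 Discussion

Replanning from fresh samples can match the top-$p$ quantile of plans with a sample size independent of the horizon. When $p\le\epsilon$, it costs a factor $\tilde\Theta(\epsilon^{-3})$ more samples than committing to a plan. In a deterministic environment, keeping the previous best plan is therefore the better practical choice. PTS shows what is possible when the controller must act on fresh samples alone.

Several limitations remain.

- For $p>\epsilon$, our bounds differ by a factor of about $p/\epsilon$.
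- Theorem 2 uses large action sets, and Theorem 4 uses very small rewards to order the plans.
- We do not cover stochastic transitions, inexact scores, or planners that adapt their proposal within a time step.
- The results are worst-case statements. We have not run PTS, and they do not contradict the experiments of [1].

---

# Supplementary Materials

## A Algorithm Pseudocode

**Algorithm 1: one step of PTS at state $s$.** All plans are drawn independently.

1. Draw batches $0,1,\dots,\Lambda$. Compute $\hat F_i$ and $\hat\Psi_i$ for each batch.
2. For $i=1,\dots,\Lambda$, accept batch $i$ with probability $\min\{1,\hat\Psi_i/(12\hat\Psi_0)\}$. Stop at the first acceptance. If there is none, go to step 6.
3. Using the accepted batch, draw $x<1$ with density $e^{x/\tau}\hat F_i(x)/\hat\Psi_i$.
4. With probability $\theta/2$, go to step 6.
5. Draw $kM$ plans, and accept each with probability $g_x(\text{its score})$. If any is accepted, execute the first action of the first accepted plan and stop.
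6. Draw one more plan and execute its first action.

## B Detailed Theoretical Results

### B.1 Formal Statement of the Supporting Lemmas

Fix a state $s$. Let $X_{s,a}$ be $X_s$ conditioned on first action $a$. Write
$$z(x)=z_{X_s}(x),\qquad \rho_a(x)=\frac{z_{X_{s,a}}(x)}{z(x)},\qquad w(x)=\frac{e^{x/\tau}F(z(x))}{\Psi},$$
where $\Psi$ makes $w$ a probability density on $(-\infty,1)$. Note that
$$\sum_a\pi_0(a)\rho_a(x)=1\quad\text{for all }x.\tag{2}$$
Let $\ell=\log F$ and $I(\rho)=\rho\log\rho-\rho+1$.

The first lemma shows that PTS follows a slightly weakened version of the ideal rule.

**Lemma 5.** *There is a function $\kappa(x)\in[1-\theta,1]$ such that PTS plays $a$ with probability $\pi_0(a)T_a$, where*
$$T_a=\int w(x)\big[1+\kappa(x)(\rho_a(x)-1)\big]\,dx .$$

The second shows that $F$ has enough curvature to absorb this weakening.

**Lemma 6.** *The function $F$ is increasing. Let $z,z\rho\in[1/M,1]$ and $\kappa\in[1-\theta,1]$. Put $\eta=\ell(z\rho)-\ell(z)$ and $\tilde\rho=1+\kappa(\rho-1)$. Then*
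$$\tilde\rho\,\eta-I(\tilde\rho)\ge z\ell'(z)(\rho-1).$$

The third relates the potential to returns.

**Lemma 7.** *The potential $U$ is monotone in stochastic order, and lies in $[0,1]$ for scores in $[0,1]$. Moreover:*

*(a) $U(X_s)\ge b_p(s)-10\epsilon$.*

*(b) If $r\ge0$ and both $X$ and $r+\gamma X$ take values in $[0,1]$, then*
$$U(r+\gamma X)\le r+\gamma U(X)+(1-\gamma)e^{-1/\tau}.$$

### B.2 Deferred Proofs

#### B.2.1 Proof of Lemma 5

Call a quantity *negligible* if its absolute value is at most $Ce^{-c\Lambda}$, uniformly in $x$. The constants here do not depend on $C_0$, once $C_0$ is large.

**One batch.** Let $Y(x)=\hat F(x)/F(z(x))$, so that $\mathbb EY(x)=1$. We first show that
$$\mathbb E\,Y(x)^{\pm2}\le C,\qquad \Pr\big(Y(x)\notin[1/2,2]\big)\text{ is negligible}.\tag{3}$$
The variable $Y(x)$ is a product of $k+2$ independent factors.

Two factors have the form $\hat z/z$, where $\hat z$ averages $kM$ independent variables in $[1/M,1]$ with mean $z\ge1/M$. Hence $\mathbb E(\hat z/z)^2\le1+1/k$. Chernoff bounds give
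$$\Pr(|\hat z/z-1|>0.1)\le2e^{-k/300},\qquad \mathbb E(z/\hat z)^2\le4+(Mz)^2e^{-kMz/8}\le5 .$$
The second bound splits on whether $\hat z\ge z/2$, and uses $Mz\ge1$ and $k\ge16$.

The other factors have the form $1+\xi_j$, with $\mathbb E\xi_j=0$ and $|\xi_j|\le2\sigma\le1/2$. Taylor's theorem gives
$$\mathbb E(1+\xi_j)^{\pm2}\le1+C\sigma^2,\qquad \Big|\sum_j\log(1+\xi_j)-\sum_j\xi_j\Big|\le4k\sigma^2 .$$
Since $k\sigma^2\le16/\Lambda$, Hoeffding's inequality shows that $\Pr(|\sum_j\xi_j|>0.1)$ is negligible. Multiplying the factors proves (3).

Now let $S=\hat\Psi/\Psi=\int wY$. Then $\mathbb ES=1$, and Jensen's inequality gives $\mathbb ES^{\pm2}\le C$. If $S<1/4$, the set $\{x:Y(x)<1/2\}$ has $w$-measure above $1/2$. By Markov's inequality, this event has negligible probability. Also,
$$\Pr(S>3)\le\mathbb E(S-2)_+\le\sup_x\mathbb E(Y(x)-2)_+,$$
which is negligible by (3) and Cauchy–Schwarz.

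**The threshold.** Condition on the value $S_0$ of $S$ in batch $0$. For a fresh batch, put $W=\min\{1,12S_0/S\}$. The batch is accepted with probability $SW/(12S_0)$, whose mean we call $\alpha$. If accepted, it yields a threshold with density $wY/S$. The threshold in step 3 therefore has a sub-probability density satisfying
$$\frac{q(x\mid S_0)}{w(x)}=\big(1-(1-\alpha)^\Lambda\big)\,\frac{\mathbb E[Y(x)W]}{\mathbb E[SW]} .$$

Suppose $S_0\in[1/4,3]$. Then $W=1$ unless $S>3$. By Cauchy–Schwarz, both expectations differ negligibly from $1$. In particular $\alpha\ge1/72$, so the entire ratio differs negligibly from $1$.

For every $S_0$, summing over the $\Lambda$ batches bounds the ratio by $\Lambda\,\mathbb E[Y(x)/S]\le C\Lambda$. Since $\Pr(S_0\notin[1/4,3])$ is negligible, the unconditional density $q$ has $q(x)/w(x)-1$ negligible.

**The action.** Given $x$, step 5 succeeds with probability $1-(1-z(x))^{kM}\ge1-e^{-k}$. On success, the action has law $\pi_0(a)\rho_a(x)$. In step 6 it has law $\pi_0$. The stated formula follows with
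$$\kappa(x)=\Big(1-\frac\theta2\Big)\Big(1-(1-z(x))^{kM}\Big)\frac{q(x)}{w(x)} .$$
This differs negligibly from $1-\theta/2$, so it lies in $[1-\theta,1]$ when $C_0$ is large enough. ∎

#### B.2.2 Proof of Lemma 6

The function $\omega$ is decreasing with values in $(0,1]$. The function $z\omega(z)=(1-(1-z)^M)/M$ is increasing and concave. Consequently $0\le-z\omega'\le\omega\le1$.

Differentiating $\ell=2\log z+k\log(1-\sigma\omega)$ gives
$$2\le z\ell'(z)=2-\frac{k\sigma z\omega'}{1-\sigma\omega}\le\frac{10}\tau,\tag{4}$$
so $F$ is increasing. Furthermore,
$$(z\ell)''=\frac2z-\frac{k\sigma(z\omega)''}{1-\sigma\omega}-\frac{k\sigma^2z(\omega')^2}{(1-\sigma\omega)^2}\ge\frac{2-4k\sigma^2}{z}\ge\frac3{2z},$$
where we used $\Lambda\ge128$.

As a function of $\rho$, the product $\rho\eta$ vanishes at $1$, has derivative $z\ell'(z)$ there, and has second derivative at least $3/(2\rho)$. Since $I(1)=I'(1)=0$ and $I''(\rho)=1/\rho$, we obtain
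$$\rho\eta\ge z\ell'(z)(\rho-1)+\tfrac32I(\rho).\tag{5}$$

Assume $\rho\ne1$, the other case being trivial, and put $y=|\log\rho|\le\log M$. The inequalities $v\coth v\le1+v$ and $(\sqrt\rho-1)^2\le I(\rho)$ give
$$(\rho-1)\log\rho=(\sqrt\rho-1)^2\,y\coth(y/4)\le(4+\log M)I(\rho).$$
By (4), $0\le(\rho-1)\eta\le(10/\tau)(\rho-1)\log\rho$. The choice of $\theta$ now yields
$$(\rho-\tilde\rho)\eta=(1-\kappa)(\rho-1)\eta\le\tfrac12I(\rho).\tag{6}$$

Finally, $\tilde\rho$ lies between $1$ and $\rho$, so $I(\tilde\rho)\le I(\rho)$. Combining this with (5) and (6) proves the lemma. ∎

#### B.2.3 Proof of Lemma 7

Let $f=F/F(1)$. For $X\in[0,1]$, define a random variable $\tilde X\in[0,1]$ by $\Pr(\tilde X>x)=f(z_X(x))$ for $x<1$. This is a valid survival function because $f$ is increasing and $f(1)=1$. By (1),
$$e^{U(X)/\tau}=\mathbb E\,e^{\tilde X/\tau}.$$
This gives the range and monotonicity of $U$.

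**(a)** For $x<b_p(s)$ we have $z(x)\ge p$. Therefore $U(X_s)\ge b_p(s)+\tau\log f(p)$. Using $F(1)\le1$ and $\omega(p)\le1/(Mp)\le\epsilon$, we get
$$\tau\log f(p)\ge-2\tau\log(1/p)-2\tau k\sigma\,\omega(p)\ge-10\epsilon .$$

**(b)** We have $\omega(1/M)\ge1-1/e$ and $\omega(1)=1/M\le1/10$. Hence
$$f(1/M)\le\exp\big(-k\sigma[\omega(1/M)-\omega(1)]\big)\le e^{-2/\tau}.$$

For $x<\min\{1,r+\gamma\}$, the quantity $f(z_{r+\gamma X}(x))$ equals $\Pr(r+\gamma\tilde X>x)$. On $[r+\gamma,1)$, which has length at most $1-\gamma$, it equals $f(1/M)$. Thus
$$e^{U(r+\gamma X)/\tau}\le\mathbb E\,e^{(r+\gamma\tilde X)/\tau}+\frac{1-\gamma}\tau e^{-1/\tau}
\le e^{(r+\gamma U(X))/\tau}+\frac{1-\gamma}\tau e^{-1/\tau},$$
where the last step is Jensen's inequality. The first term on the right is at least $1$. Taking logarithms, and using $\log(B+y)\le\log B+y$ for $B\ge1$ and $y\ge0$, completes the proof. ∎

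#### B.2.4 Proof of Theorem 1

Fix $s$, and define
$$\eta_a(x)=\ell\big(z(x)\rho_a(x)\big)-\ell(z(x)),\qquad \tilde\rho_a(x)=1+\kappa(x)(\rho_a(x)-1),$$
$$\Delta_a=\frac{U(X_{s,a})-U(X_s)}\tau=\log\int w\,e^{\eta_a}.$$

Apply the Fenchel inequality $\tilde\rho\,y\le I(\tilde\rho)+e^y-1$ with $y=\eta_a(x)-\Delta_a$, and integrate against $w$. Since $\int we^{\eta_a-\Delta_a}=1$, this and Lemma 6 give
$$T_a\Delta_a\ge\int w\,\big[\tilde\rho_a\eta_a-I(\tilde\rho_a)\big]\ge\int w\;z\ell'(z)\,(\rho_a-1).$$
By (2), the right side averages to zero under $\pi_0$. Lemma 5 therefore implies
$$U(X_s)\le\mathbb E_{a\sim\mathrm{PTS}}\,U(X_{s,a}).\tag{7}$$
There is no sampling-error term in (7), which is why the final bound is independent of the horizon.

Let $s'=\mathcal T(s,a)$. Then $X_{s,a}$ has the law of $r(s,a)+\gamma X'$, where $X'$ is the score of a random $(H-1)$-step plan at $s'$. Rewards are nonnegative, so $X_{s'}$ stochastically dominates $X'$. Lemma 7 and (7) give
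$$U(X_s)\le\mathbb E_{a\sim\mathrm{PTS}}\big[r(s,a)+\gamma U(X_{s'})\big]+(1-\gamma)e^{-1/\tau}.$$
Iterating, and using that $U$ is bounded, we conclude that
$$V(s)\ge U(X_s)-e^{-1/\tau}\ge b_p(s)-11\epsilon .$$
The sample count is given in Appendix C. ∎

#### B.2.5 Proof of Theorem 2

Fix a $(p,\epsilon)$-competitive $N$-sample replanner. Set
$$L=\Big\lfloor\frac1{100\sqrt{\epsilon(p+\epsilon)}}\Big\rfloor\ge1,\qquad \delta=\frac1{2L},\qquad x_j=j\delta,\qquad D=L+2 .$$
The assumptions give $H\ge D+1$ and $\gamma^D\ge1/2$. They also give $48\epsilon L+384p\epsilon L^2\le1$, which is equivalent to
$$3\epsilon(1+8pL)\le\delta/8.\tag{8}$$
Let $R=\lfloor30\sqrt{Np\epsilon}\rfloor$, and define the grid
$$m_i=\frac{i^2}{i^2+4N},\qquad i=0,\dots,R+1 .$$

**The instances.** Every trajectory earns a single prize, paid at time $D+1$ after any necessary waiting. There is a chain of states $y_L,\dots,y_0$, where $y_j$ can be visited only at time $D-j$. An instance is indexed by $j\in\{1,\dots,L\}$, a grid point $m$, and a prize $x\in\{x_j,1\}$.

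We draw a deterministic MDP by assigning outcomes to state-action pairs independently:

- At the initial state, an action exits with prize $x$ with probability $2p$. Otherwise it leads, after waiting, to $y_j$.
- At $y_l$ with $l\ge1$, an action exits with prize $x_l$ with probability $\delta$. Otherwise it leads to $y_{l-1}$.
- At $y_0$, an action earns prize $1$ with probability $m$, and prize $0$ otherwise.

Call these states *decision states*. Actions at the other states have no effect.

**Step 1: an idealized process.** In the idealized process, each sampled plan is scored using newly drawn outcomes. The executed action inherits the first-step outcome of the first current sample that begins with it. If there is no such sample, it receives a new outcome.

To couple this with the real process, generate the samples and the executed action for each decision state in time order, whether or not that state is reached. Reveal outcomes when they are first needed. The two processes agree unless one of the following occurs:

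- two sampled plans assign the same action to the same decision state;
- an executed action equals one assigned to that state by a sample from an earlier time.

In the idealized process, the executed action is independent of earlier samples. A union bound shows that the coupling fails with probability at most $2N^2D^3/A$.

Fix $A$ so large that this probability is at most $\epsilon/2$, and that at least a fraction $p$ of the initial actions exit with probability at least $1-\epsilon/2$. Whenever that fraction exits, $b_p\ge\gamma^Dx$ at the initial state, so competitiveness gives expected prize at least $x-2\epsilon$. Hence the expected prize in the idealized process is at least $x-3\epsilon$.

From now on we use the idealized process. Let $e_j(m)$ be the probability of exiting at $y_j$, and let $v_j(m)$ be the expected prize from $y_j$. The replanner has no memory and $y_j$ has a fixed visiting time, so these quantities do not depend on how $y_j$ was reached. They satisfy
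$$v_j=e_jx_j+(1-e_j)v_{j-1}.\tag{9}$$

**Step 2: consequences of competitiveness.** Let $\mu$ be the probability that a fresh plan from $y_j$ earns prize $x$, and suppose $\mu>0$. At the initial state, condition on the sampled plans, their scores and the chosen action. The probability that this action exits is one of
$$0,\qquad 2p,\qquad \frac{2p}{2p+(1-2p)\mu}.$$
Since $p\le1/4$, the replanner reaches $y_j$ with probability at least $\mu/(\mu+4p)$. Step 1 therefore gives
$$x-v_j(m)\le3\epsilon(1+4p/\mu).$$

For $x=x_j$ we have $\mu=\delta$. For $x=1$ we have $\mu=(1-\delta)^jm\ge m/2$. Together with (8), this yields
$$v_j(m)\ge x_j-\delta/8,\tag{10}$$
$$1-v_j(m)\le3\epsilon(1+8p/m)\qquad(m>0).\tag{11}$$

Call a pair $(j,i)$ *undecided* if $e_j(m_i)\in[1/4,3/4]$.

**Step 3: every $j$ belongs to an undecided pair with $1\le i\le R$.** At $m=0$ we have $v_{j-1}\le x_j-\delta$. So (9) and (10) imply $e_j(m_0)\ge7/8$.

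If $i\ge1$ and $e_j(m_i)\ge1/4$, then $1-v_j(m_i)\ge1/8$, because $x_j\le1/2$. Inequality (11) then gives $m_i\le200p\epsilon\le1/200$, and so
$$i^2=\frac{4Nm_i}{1-m_i}\le900Np\epsilon .$$
It follows that $e_j(m_{R+1})<1/4$.

The exit event at $y_j$ depends on $m$ only through $N$ independent Bernoulli$(m)$ variables, namely the outcomes of the samples at $y_0$. Write $m_i=\sin^2\alpha_i$, where $\alpha_i=\arctan(i/(2\sqrt N))$. The Bhattacharyya coefficient of the product laws for $m_i$ and $m_{i+1}$ is $\cos^N(\alpha_{i+1}-\alpha_i)$. The resulting bound on total variation gives
$$|e_j(m_{i+1})-e_j(m_i)|\le\sqrt{1-\cos^{2N}(\alpha_{i+1}-\alpha_i)}\le\sqrt N(\alpha_{i+1}-\alpha_i)\le\tfrac12 .$$
The sequence $e_j(m_i)$ thus cannot jump over $[1/4,3/4]$, which proves the claim.

**Step 4: every $i$ belongs to at most $1+4\log(4L)$ undecided pairs.** Fix $m=m_i$ and let $d_j=v_j-x_j$. By (9),
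$$d_j=(1-e_j)(d_{j-1}-\delta),\qquad d_0\le1 .$$
The positive part of $d_j$ is therefore nonincreasing in $j$. It is multiplied by at most $3/4$ at each undecided $j$.

At an undecided $j$ we also have $1-e_j\ge1/4$, and $d_j\ge-\delta/8$ by (10). These force $d_{j-1}\ge\delta/2$. If there are $n\ge1$ undecided values of $j$, the last one gives $(3/4)^{n-1}\ge1/(4L)$, as claimed.

Counting undecided pairs in both ways gives
$$L\le30\sqrt{Np\epsilon}\,\big(1+4\log(4L)\big).$$
Since $L^2\ge c/(\epsilon(p+\epsilon))$ and $4L\le1/\epsilon$, the theorem follows. ∎

#### B.2.6 Proof of Proposition 3

**The temperature must be low.** Suppose a fraction $p$ of the first actions pay $3\epsilon$, and all other rewards are zero. If $p$ is irrational, use rational fractions decreasing to $p$. A competitive rule must choose a paying action with probability at least $2/3$. This rules out $N=1$.

The probability that softmax chooses a paying sample is concave in the number of such samples. Jensen's inequality gives
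$$\frac23\le\frac{pe^{3\epsilon/\lambda}}{pe^{3\epsilon/\lambda}+1-p}.$$
Hence $1/\lambda\ge\log(1/p)/(3\epsilon)$.

**A low temperature requires many samples.** For $N\ge2$, take the example from Section 1, with $2N$ actions and prizes paid at time $2$. At the initial state, $b_p\ge7\gamma/8$. In the risky state, all samples lose with probability $(1-1/N)^N\ge1/4$. Either rule therefore has expected prize at most $3/4$ there.

At the initial state, some sample wins prize $1$ with probability at least $1-e^{-1/2}>1/3$. Greedy then selects a winning sample. Softmax selects one with probability at least $1/2$ if $N\le e^{1/(16\lambda)}$, since a winning sample leads every non-winning one by at least $\gamma/8\ge1/16$.

In both cases the shortfall is at least $\gamma\cdot\frac16\cdot\frac18\ge\frac1{96}>\epsilon$. So greedy is never competitive, and softmax requires
$$N>e^{1/(16\lambda)}\ge p^{-1/(48\epsilon)}.\qquad∎$$

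#### B.2.7 Proof of Theorem 4

**The MDP.** Label the actions $0$ and $1$. Let $Z$ count the zeros among the first $96n$ actions, and put $J=(Z-49n)_+\le47n$. Group the next $94n$ actions into consecutive pairs. A trajectory *wins* if none of its first $J$ pairs is $00$.

A winning trajectory receives $1-\epsilon$ at time $190n+1$. In addition, action $0$ at time $t\le190n$ pays $\epsilon2^{-t}$. There are no other rewards. The state records the time, a counter, the last action and whether the trajectory has already lost, so $O(n^2)$ states suffice.

By Hoeffding's inequality, a random plan has $J=0$ with probability at least $1-e^{-n/48}$. It then scores at least $(1-\epsilon)^2\ge1-2\epsilon$. This proves the first claim.

At every time $t\le190n$, winning plans score higher than losing plans. Within each class, plans beginning with $0$ score higher than plans beginning with $1$, since the current bonus exceeds all later bonuses combined.

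**The first phase.** At a time $t\le96n$, let $W_a$ be the probability that a random plan wins, given that it begins with $a$. The probability of winning given $J$ is $(3/4)^J$. Changing one action changes $J$ by at most one, so $W_0\le W_1\le\frac43W_0$.

Greedy plays $1$ in exactly two cases. Either there are winning samples and all of them begin with $1$, or every sample loses and begins with $1$. The probability is
$$P(W_1)=\Big(1-\frac{W_0}2\Big)^N-\Big(1-\frac{W_0+W_1}2\Big)^N+\Big(\frac{1-W_1}2\Big)^N .$$

Let $B\sim\mathrm{Bin}(N,W_0)$. When $W_1=W_0$, winning is independent of the first action, so
$$P(W_0)=\mathbb E[2^{-B}\mathbf 1_{B\ge1}]+2^{-N}\Pr(B=0)\le\tfrac14+\tfrac14\Pr(B=1).$$
On $[W_0,W_1]$, the derivative of $P$ is at most $\frac N2(1-W_0)^{N-1}$. Hence
$$P(W_1)-P(W_0)\le\tfrac16\Pr(B=1).$$
Since $\Pr(B=1)\le(1-1/N)^{N-1}\le1/2$, greedy plays $1$ with probability at most $11/24$.

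It follows that $Z$ stochastically dominates $\mathrm{Bin}(96n,13/24)$, which has mean $52n$. By Hoeffding's inequality, $J\ge2n$ with probability at least $1-e^{-n/48}$.

**The second phase.** Suppose $J\ge2n$. During the first $n$ pairs, each sample wins with probability at most $(3/4)^n$, because it must still pass pairs $n+1,\dots,2n$. Greedy therefore plays $1$ with conditional probability at most
$$N(3/4)^n+2^{-N}\le\tfrac12 .$$
Each of these pairs is $00$ with conditional probability at least $1/4$. So greedy wins with probability at most $(3/4)^n$ on this event.

The bonuses sum to at most $\epsilon$. The value of the greedy rule is therefore at most
$$\epsilon+e^{-n/48}+(3/4)^n\le\epsilon+2e^{-n/48}.\qquad∎$$

## C Complexity Analysis

One step of PTS uses at most
$$N=3kM(\Lambda+1)+kM+1=O(\Lambda^2M/\tau^2)$$
plans. Since $\Lambda=O(\log(\log(e/p)/\epsilon))$, this is the bound in Theorem 1. All plans can be drawn in advance and scored in parallel. Each $\hat F_i$ is piecewise constant with breakpoints at the sampled scores, so the remaining work takes a number of elementary real operations polynomial in $N$.

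## D Relationship to Existing Work

**Optimal search.** Subtracting the expected cost of sampling from a prize is the idea behind Weitzman's reservation value [10]. In PTS the cost is never paid. It protects the planner against targets that it is unlikely to find again.

**KL-regularized control.** Exact exponential tilting is consistent over time, as in linearly solvable control [11]. The use of the Fenchel inequality in Theorem 1 follows that variational viewpoint. Proposition 3 shows that tilting the scores alone is expensive with finitely many samples. PTS applies the tilt to priced thresholds.

**Unbiased weight estimates.** Sampling in proportion to a nonnegative unbiased estimate of a weight is the pseudo-marginal principle [12]. Huang et al. [9] also use a pilot sample to calibrate rejection sampling for a regularized selection rule. Here these ideas give the uniform multiplicative accuracy in Lemma 5, which allows the exact one-step inequality (7).
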